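# Order-regular matrices can have $2^n/n^{o(1)}$ rows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the *order-regular* matrices of Hansen & Zwick [Han12]. These are the matrices $A\in\{0,1\}^{m\times n}$ in which any two rows $i<j$ have a column $k$ with

$$A_{i,k}\neq A_{i+1,k}=A_{j,k}=A_{j+1,k}.$$

The vertices that Policy Iteration (PI) visits on an Acyclic Unique Sink Orientation (AUSO) of the $n$-cube always form such a matrix. Improving on Mansour & Singh [MS99], Hollanders, Gerencsér, Delvenne & Jungers proved that PI takes at most $(2+o(1))\frac{2^n}{n}$ steps [HGDJ14, HGDJ16]. They showed that their argument cannot give more, and turned to order-regularity as a route to a better bound. For $n\le 7$, the largest order-regular matrices have $2,3,5,8,13,21,33$ rows, which left the Fibonacci number $F_{n+2}$ as a candidate upper bound. To our knowledge, the best published bounds on the maximum number of rows are $\Omega(1.4269^n)$ and $2^{n-1}+1$ [GHDJ17].

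Our main contribution is to show that the upper bound is nearly attained. For an absolute constant $c$ and all large $n$, we construct an order-regular matrix with $n$ columns and at least

$$\frac{2^n}{n^{\,c/\log\log n}}$$

rows (Sections 2 to 4). Order-regularity alone therefore cannot improve the bound of Hollanders et al. It does not even imply $O(2^n/n^{\varepsilon})$ for any fixed $\varepsilon>0$. The result concerns the relaxation rather than the algorithm: our matrices are longer than every run of PI on an $n$-dimensional AUSO, by a factor of at least $n^{1-o(1)}$.

As a second contribution, we show in Section 5 that the bound $(2+o(1))\frac{2^n}{n}$ does hold for the *strongly* order-regular matrices used as building blocks in [GHDJ17]. Earlier work and the sources of our tools are discussed in Section 6.

## 1 The size of order-regular matrices: problem and basic tools

In this section we state the problem and replace order-regularity by a sufficient condition that is easier to verify. We then present two elementary ways of meeting that condition. Throughout, $\log$ is in base 2, and sets of columns are identified with binary vectors, so that $\oplus$ denotes both symmetric difference and entry-wise xor.

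### 1.1 Problem statement

**Definition 1** (Order-regularity [Han12]). Let $A\in\{0,1\}^{m\times n}$ and put $A_{m+1,k}\triangleq A_{m,k}$. We call $A$ *order-regular* if for all $1\le i<j\le m$, some column $k$ satisfies

$$A_{i,k}\neq A_{i+1,k}=A_{j,k}=A_{j+1,k}.\tag{1}$$

The usual requirement that the last two rows differ is the case $(i,j)=(m-1,m)$.

**Problem 1.** Estimate $\mathrm{OR}(n)$, the maximum number of rows of an order-regular matrix with $n$ columns.

**Definition 2** (Separation). A *walk* on $n$ columns is a sequence $a=(a_t)$ of rows $a_t\in\{0,1\}^n$, indexed by consecutive integers called *times*. Given walks $a$ and $a'$, we write $(a,t)\rhd(a',t')$ if some column $k$ satisfies

$$a_t(k)\neq a_{t+1}(k)=a'_{t'-1}(k)=a'_{t'}(k)=a'_{t'+1}(k).\tag{2}$$

We then say that row $t$ of $a$ is *separated* from row $t'$ of $a'$. When $t=t'$, we write $a\rhd_t a'$.

Separation is not symmetric, and it implies $a_t\ne a'_{t'}$. If the columns are split into groups, it suffices to check it in one group.

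**Definition 3** (Counter). A *counter* of length $m$ is a walk $a_0,\dots,a_{m+1}$ such that $(a,i)\rhd(a,j)$ whenever $1\le i<j\le m$ and $i\equiv j \pmod 2$. We denote by $g(n)$ the maximum length of a counter on $n$ columns.

Note that $2\le g(n)\le 2^{n+1}$.

**Lemma 1.** $\mathrm{OR}(n)\ge g(n)-1$.

*Proof.* Keep the rows $a_1,\dots,a_{m-1}$ of a counter of length $m$. Given $1\le i<j\le m-1$, let $j^*\in\{j,j+1\}$ have the parity of $i$. Then $i<j^*\le m$ and $\{j,j+1\}\subseteq\{j^*-1,j^*,j^*+1\}$. A column that witnesses $(a,i)\rhd(a,j^*)$ thus satisfies (1). For $j=m-1$, the last equality in (1) holds by convention. □

### 1.2 Tags and oscillations

The first tool separates rows according to any information we choose, at a cost of four columns per bit.

**Definition 4** (Tag). A group of $4\nu$ columns *shows the tag* $\theta\in\{0,1\}^\nu$ at time $t$ if its row is $(\theta,\bar\theta,0^\nu,0^\nu)$ for even $t$, and $(0^\nu,0^\nu,\theta,\bar\theta)$ for odd $t$. Here $\bar\theta$ is the complement of $\theta$.

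**Lemma 2.** *Let $t\equiv t'\pmod 2$. Suppose that a group of columns shows tags at times $t,t+1$ in $a$, and at times $t'-1,t',t'+1$ in $a'$. If the tags in $a_t$ and $a'_{t'}$ differ, then $(a,t)\rhd(a',t')$.*

*Proof.* Some column $k$ of the group has $a_t(k)=1$ and $a'_{t'}(k)=0$. This column is $0$ whenever a tag is shown at a time of the other parity. □

The second tool uses its columns much more efficiently.

**Definition 5** (Oscillation). The *oscillation* of a binary word $x=(x_0,\dots,x_N)$ is the walk $X$ on the columns $1,\dots,N$ with $X_t(k)=x_k$ for even $t$ and $X_t(k)=x_{k-1}$ for odd $t$. We put

$$T(x)\triangleq\{k: x_k\ne x_{k-1}\},\qquad w(x)\triangleq|T(x)|,\qquad \Sigma(x)\triangleq\sum_{k=1}^N\big|T(x)\cap\{1,\dots,k\}\big|.$$

The columns in $T(x)$ change at every step, and the others are constant.

**Lemma 3.** *Let $x\ne x'$ be words with $x_0=x'_0$ and with oscillations $X,X'$. Then $X\rhd_t X'$ in each of the following cases:*

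*(a) $w(x)\ge w(x')+2$;*

*(b) $w(x)=w(x')$ and $(-1)^t\big(\Sigma(x)-\Sigma(x')\big)\notin[-N,-1]$.*

*Proof.* For $0\le k\le N$, let
$$\eta(k)=|T(x)\cap\{1,\dots,k\}|-|T(x')\cap\{1,\dots,k\}|.$$
This function starts at $0$, moves by at most $1$ at each step, and is not identically zero. Moreover, $x_k=x'_k$ if and only if $\eta(k)$ is even.

Suppose that $\eta(k)=\eta(k-1)+1$ and that $\eta(k-1)\equiv t \pmod 2$. Then $k\in T(x)\setminus T(x')$, so column $k$ alternates in $X$ and is constant in $X'$. For even $t$ we have $X_{t+1}(k)=x_{k-1}=x'_{k-1}$, and for odd $t$ we have $X_{t+1}(k)=x_k=x'_k$. Hence (2) holds. It is therefore enough to show that $\eta$ rises from some value with the parity of $t$.

In case (a), $\eta(N)\ge2$, so $\eta$ rises both from $0$ and from $1$.

In case (b), $\eta(N)=0$. If $t$ is even and $\eta$ rises neither from $0$ nor from $-2$, then all its values lie in $\{-1,0\}$. If $t$ is odd and $\eta$ rises neither from $1$ nor from $-1$, then all its values lie in $\{0,1\}$. Either way, $(-1)^t\sum_k\eta(k)\in[-N,-1]$. This is excluded, because $\sum_k\eta(k)=\Sigma(x)-\Sigma(x')$. □

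### 1.3 Outline of the construction

Take the words with $x_0=x_N=0$ and with a most frequent value of $\Sigma(x)$ modulo $2N$, and sort them by decreasing $w(x)$. By Lemma 3, we get $\Omega(2^N/N)$ walks, each separated from all later ones at all times. We want to recover the missing factor $N$.

Words with different residues are still separated at the times of one parity, so additional columns only have to handle the other parity. We give each walk a label $(p,q)$, where $p$ and $q$ have about $\log N$ bits each, and we let the residue encode their difference. The additional columns then need to distinguish $p$ at even times and $q$ at odd times. There are about $N^2$ labels, but only about $\log N$ bits must be distinguished at any one time. If this costs about $\log N$ columns, we gain a factor close to $N$.

Tags are too expensive for this task. In Section 2 we design a cheaper device, and in Section 3 we use it to obtain a large family of periodic walks. In Section 4 we join these walks into a single counter.

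## 2 A register can carry a new message at every step

The device below distinguishes an $h$-bit message $\lambda_t$ at each time $t$, provided that the two walks under comparison agree on the next message. It has many columns, but it offers so many walks for each sequence of messages that its net cost is only $h+O(h/\beta)$ columns.

**Proposition 4** (Register). *Let $\beta,s,\Pi$ be positive integers with $s\ge2^\beta$, $\Pi$ even and $6\Pi\le s\beta$. Put*

$$B=2^\beta,\qquad C=s\beta,\qquad h=\beta C,\qquad r=(2B+52)\,C+h.$$

*For every $\Pi$-periodic sequence $\lambda=(\lambda_t)_{t\in\mathbb Z}$ of messages in $\mathbb Z_B^C$, there are a set $\mathcal A(\lambda)$ of size at least $2^{r-h-55C}$ and $\Pi$-periodic walks $R(\lambda,T)$, $T\in\mathcal A(\lambda)$, on $r$ columns, such that*

$$\lambda_{t+1}=\lambda'_{t+1}\ \text{ and }\ (\lambda_t,T)\ne(\lambda'_t,T')\quad\Longrightarrow\quad R(\lambda,T)\rhd_t R(\lambda',T').\tag{3}$$

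*Proof.* We start from a walk in which a set $T$ of columns alternates. The message $\lambda_t$ is expressed by making a few of these columns pause at time $t$.

**Columns.** A *cell* consists of two *tracks*, numbered $0$ and $1$, and $\beta$ *check columns*. Each track has $B$ columns, indexed by $\mathbb Z_B$. We take $C$ cells, for a total of $2BC+h$ columns, and group them into $s$ *slices* of $\beta$ cells. The remaining $52C$ columns will show tags.

A set $T$ of cell columns is *valid* if the following holds in every cell:

- $T$ contains the column of index $0$ of both tracks;
- on the check columns, $T$ is the binary expansion of the sum modulo $B$ of the indices of its columns in the two tracks.

There are $2^{(2B-2)C}$ valid sets.

**Pauses.** Fix $\lambda$ and a valid set $T$. For a cell $e$, let $\delta_t(e)$ be the least integer $\delta\ge0$ such that $T$ contains the column of index $\lambda_t(e)+\delta$ on track $t\bmod 2$ of $e$. Let $E_t$ be the set of these columns, one per cell. Consecutive times use different tracks, so

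$$E_t\subseteq T\qquad\text{and}\qquad E_{t-1}\cup E_{t+1}\subseteq T\setminus E_t.\tag{4}$$

Let $\mathcal A(\lambda)$ consist of the valid sets with $\sum_e\delta_t(e)\le 2C$ for all $t$. For a uniformly random valid set and a fixed $t$, the variables $\delta_t(e)$ are independent and satisfy $P[\delta_t(e)\ge j]\le2^{-j}$. Each has mean at most $1$ and second moment at most $\sum_{j\ge1}(2j-1)2^{-j}=3$. By Chebyshev's inequality, their sum exceeds $2C$ with probability at most $3/C$. Since $\delta_t$ is $\Pi$-periodic and $3\Pi/C\le1/2$, we obtain

$$|\mathcal A(\lambda)|\ge2^{(2B-2)C-1}\ge2^{r-h-55C}.$$

**Walks.** We use a superscript $i$ for the restriction to slice $i$, viewed as a vector of length $W=\beta(2B+\beta)$. Let $z_0=0$ and $z_i=T^1\oplus\dots\oplus T^i$. Define $Z_t^i=z_i$ for even $t$ and $Z_t^i=z_{i-1}$ for odd $t$, so that $Z_t\oplus Z_{t+1}=T$. On the cell columns, row $t$ of $R(\lambda,T)$ is

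$$R_t=Z_t\oplus E_t.$$

The other columns show the tag

$$\theta_t=\big(|T^1|,\dots,|T^s|,\ z_s,\ \delta_t,\ \delta_{t+1}\big).$$

Since $W\le3B^2<2^{4\beta}$, the $s$ cardinalities fit in $4C$ bits. The vector $z_s$ has $W\le3\beta B\le3C$ bits. Each of $\delta_t$ and $\delta_{t+1}$ fits in $3C$ bits when written in unary with separators. The tag thus fits in $13C$ bits, that is, in $52C$ columns. The resulting walk is $\Pi$-periodic.

**Separation.** Assume the left-hand side of (3), and use primes for the second walk. If $\theta_t\ne\theta'_t$, then Lemma 2 applies, so assume that $\theta_t=\theta'_t$. Then $E_{t+1}=E'_{t+1}$. Put $S=T\setminus E_t$ and $S'=T'\setminus E'_t$. We claim that some slice $i$ satisfies

$$S^i\ne S'^{\,i}\qquad\text{and}\qquad Z^i_{t+1}=Z'^{\,i}_{t+1}.\tag{5}$$

If $T=T'$, then $Z=Z'$ and $\lambda_t\ne\lambda'_t$. As $\delta_t=\delta'_t$, we get $E_t\ne E'_t$. Hence $S\ne S'$, and (5) follows.

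If $T\ne T'$, let $i$ be the first slice with $T^i\ne T'^{\,i}$ when $t$ is even, and the last such slice when $t$ is odd. For even $t$ we have $z_{i-1}=z'_{i-1}$. For odd $t$ we have $z_i=z_s\oplus T^{i+1}\oplus\dots\oplus T^s=z'_i$, because $z_s=z'_s$. This gives the equality in (5). Furthermore, $S^i$ determines $T^i$. Indeed, in each cell the removed column lies on track $t\bmod2$, and its index is the check value minus the sum of the indices of the remaining track columns. Hence $S^i\ne S'^{\,i}$, and the claim is proved.

The sets $S^i$ and $S'^{\,i}$ have the same cardinality $|T^i|-\beta$, so there is a column $k\in S^i\setminus S'^{\,i}$. Let $\alpha=Z_{t+1}(k)=Z'_{t+1}(k)=Z'_{t-1}(k)$. By (4), $k$ belongs neither to $E'_{t-1}$ nor to $E'_{t+1}=E_{t+1}$. Therefore

$$R_{t+1}(k)=R'_{t-1}(k)=R'_{t+1}(k)=\alpha.$$

Finally, $R_t=Z_{t+1}\oplus S$ and $R'_t=Z'_{t+1}\oplus S'$ give $R_t(k)\ne\alpha=R'_t(k)$. This is (2). □

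## 3 Recovering the lost factor with periodic walks

We now combine an oscillation with several registers. To meet the hypothesis $\lambda_{t+1}=\lambda'_{t+1}$ in (3), we split $p$ and $q$ into digits, and each register goes through the positions from the least significant to the most significant. When a register reaches the most significant position at which two labels differ, its next message is the same for both.

**Proposition 5.** *For all large $N$, there are an even integer $\Pi\le\log N$, an integer $N'\le\log^2N$ and $\Pi$-periodic walks $P_1,\dots,P_M$ on $N+N'$ columns such that:*

1. *$P_i\rhd_tP_{i'}$ for all $i<i'$ and all $t$;*
2. *the first $N$ columns of each $P_i$ are the oscillation of a word $x$ with $x_0=0$;*
3. *$\log M\ge N+N'-O\big(\frac{\log N}{\log\log N}\big)$.*

*Proof.* We choose the parameters, define and count the walks, and then check separation.

**Parameters.** Let $\ell=\log N$, let $\beta$ be the largest odd integer not exceeding $\frac12\log\ell$, and put

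$$\Pi=\beta+1,\qquad s=\Big\lfloor\frac{\ell-\beta}{\beta^3}\Big\rfloor.$$

Since $2^\beta\le\sqrt\ell$, the hypotheses of Proposition 4 hold for large $N$. Let $B,C,h,r$ be as in that proposition, so that $h=s\beta^2$, and let $H=2^h$. Then

$$(2H)^\beta\le N,\qquad \ell-\beta h\le\beta^3+\beta,\qquad \Pi C\le2h\le 2\ell/\beta.\tag{6}$$

We use $\Pi$ registers, numbered $0,\dots,\beta$. They occupy $N'=\Pi r=O(Bh)=O(\ell^{3/2})$ columns. We identify the set of messages with $\{0,\dots,H-1\}$.

**Labels.** A *label* is a tuple $(p_1,q_1,\dots,p_\beta,q_\beta)$ of messages. We associate with it the integer

$$\sigma=\sum_{j=1}^\beta(p_j-q_j+H)\,(2H)^{\beta-j}.$$

This is an expansion in base $2H$, so $0\le\sigma<N$ by (6). For $1\le j\le\beta$, let $d_{t,j}=p_j$ if $t$ is even and $d_{t,j}=q_j$ if $t$ is odd. Let $d_{t,0}=0$. Register $i$ receives the messages

$$\lambda^{(i)}_t=d_{t,\,(i-t)\bmod\Pi}.$$

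This sequence is $\Pi$-periodic because $\Pi$ is even.

**The family.** Fix a residue $\sigma_0$ modulo $2N$. A *member* of the family consists of:

- a label;
- a set $T_i\in\mathcal A(\lambda^{(i)})$ for each register $i$;
- a word $x$ with $x_0=x_N=0$ and $\Sigma(x)\equiv\sigma_0+\sigma\pmod{2N}$.

Its walk is the oscillation of $x$ placed next to the $\Pi$ walks $R(\lambda^{(i)},T_i)$. Averaging over $\sigma_0$, we may choose $\sigma_0$ so that the number $M$ of members satisfies

$$M\ge H^{2\beta}\cdot2^{\Pi(r-h-55C)}\cdot\frac{2^{N-1}}{2N}.$$

By (6), this gives

$$\log M\ge N+N'-(\ell-\beta h)-h-55\,\Pi C-2\ge N+N'-O(\ell/\beta),$$

which is the third assertion. We sort the members by decreasing $w(x)$, then by increasing lexicographic order of their labels, and break the remaining ties arbitrarily.

**Separation.** Fix a time $t$ and two members, using primes for the later one. The numbers $w(x)$ and $w(x')$ are even, since both words begin and end with $0$. If they differ, Lemma 3(a) applies. So assume that $w(x)=w(x')$.

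Suppose first that the labels differ, and let $j$ be the least index with $(p_j,q_j)\ne(p'_j,q'_j)$. Register $(t+j)\bmod\Pi$ receives $d_{t,j}$ at time $t$ and $d_{t+1,j-1}=d'_{t+1,j-1}$ at time $t+1$. If $d_{t,j}\ne d'_{t,j}$, it separates the walks by (3). Otherwise there are two possibilities:

- $t$ is even, $p_j=p'_j$ and $q_j<q'_j$, so that $\sigma>\sigma'$;
- $t$ is odd, $q_j=q'_j$ and $p_j<p'_j$, so that $\sigma<\sigma'$.

In both, $\Sigma(x)\not\equiv\Sigma(x')\pmod{2N}$, so $x\ne x'$.

Suppose next that the labels are equal. If $T_i\ne T'_i$ for some $i$, register $i$ separates the walks by (3). Otherwise $x\ne x'$ and $\sigma=\sigma'$.

In all the cases not settled by a register, we thus have $x\ne x'$ and $0\le(-1)^t(\sigma-\sigma')<N$. Hence $(-1)^t(\Sigma(x)-\Sigma(x'))$ is congruent modulo $2N$ to an integer in $[0,N-1]$. It cannot lie in $[-N,-1]$, and Lemma 3(b) applies. □

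## 4 The $2^n/n$ bound fails for order-regular matrices

It remains to run through $P_1,\dots,P_M$ in a single walk. The rows that lead from one $P_i$ to the next must also be separated. We make these transitions one coordinate at a time, using Beneš's routing theorem, whose short proof we recall.

**Lemma 6** (Routing [Ben65]). *Every permutation $\pi$ of $\{0,1\}^D$ is a composition of $2D-1$ permutations, each of which leaves all coordinates but one fixed coordinate unchanged.*

*Proof.* The case $D=1$ is trivial. For $D>1$, form a bipartite multigraph on two copies of $\{0,1\}^{D-1}$. It has one edge for each $v\in\{0,1\}^D$, joining the first $D-1$ coordinates of $v$ to those of $\pi(v)$. This multigraph is 2-regular, so its edges have a proper coloring $\chi(v)\in\{0,1\}$.

First set the last coordinate of each $v$ to $\chi(v)$. Then, by induction and in both halves of the cube at once, change its first $D-1$ coordinates to those of $\pi(v)$. Finally, set its last coordinate to that of $\pi(v)$. These three maps are permutations because $\chi$ is proper. The coordinates are always used in the order $D,\dots,2,1,2,\dots,D$, so the two halves can indeed be treated simultaneously. □

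**Theorem 1.** *There is a constant $c$ such that $\mathrm{OR}(n)\ge 2^n/n^{c/\log\log n}$ for all sufficiently large $n$.*

*Proof.* We build a counter recursively. It follows each $P_i$ for as long as a small counter runs on other columns. During the transitions, the columns of the small counter are reused for tags.

**Columns.** Let $n$ be large and apply Proposition 5 with $N=n-\lceil\log^3n\rceil$. We split the columns into $n_1=N+N'$ *main* columns, $n_3=4\lceil\log(6\Pi)\rceil$ *control* columns, and

$$n_2=n-n_1-n_3=(1+o(1))\log^3n$$

*work* columns. Let $b_0,\dots,b_{m+1}$ be a counter on $n_2$ columns whose length $m$ is even and at least $g(n_2)/2$.

**Routes.** Let $v_i\in\{0,1\}^{n_1}$ be row $0$ of $P_i$. The rows $v_1,\dots,v_M$ are distinct because the walks are separated at time $0$. Put $P_{M+1}=P_1$, $v_{M+1}=v_1$ and $J=2n_1-1$. Applying Lemma 6 to a permutation that maps each $v_i$ to $v_{i+1}$, we get routes

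$$v_i=v_i^0,\ v_i^1,\ \dots,\ v_i^J=v_{i+1}.$$

For each $u$, the vectors $v_1^u,\dots,v_M^u$ are distinct. Moreover, $v_i^{u-1}$ and $v_i^u$ can differ only in a coordinate $k_u$ that does not depend on $i$. We extend the routes by $v_i^{-1}=v_i$ and $v_i^{J+1}=v_{i+1}$, and define the words $x_i^u=(0,v_i^u(1),\dots,v_i^u(N))$.

For $0\le u\le J$, let $F_u=\{k_u,k_{u+1}\}\cap\{1,\dots,N\}$, omitting $k_0$ and $k_{J+1}$. The set $\{0,\dots,N\}\setminus F_u$ consists of at most three maximal intervals, and the words $x_i^{u-1},x_i^u,x_i^{u+1}$ agree on them. Let $\theta_{i,u}$ be a tag that records:

- the number $u$;
- the entries of $v_i^u$ in $F_u$ and its last $N'$ entries;
- for each interval, the first letter and the values of $w$ and $\Sigma$ of the restriction of $x_i^u$ to that interval.

These tags fit in a common length of $O(\log^2n)$ bits, so the work columns can show them. Unused work columns are then set to zero. The tags $\theta_{i,-1}$ and $\theta_{i,J+1}$ are arbitrary.

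**Rows.** Let $\Lambda=m+5+J$, which is even. Our walk has the rows $0,\dots,M\Lambda+1$. We write $(i,t)$ for row $(i-1)\Lambda+t$. This row has the parity of $t$, and $(i,\Lambda+t)=(i+1,t)$. The main and work columns of row $(i,t)$ are defined in Table 1. In rows $0$ and $1$, the work columns are arbitrary.

| Columns | Range of $t$ | Content of row $(i,t)$ |
|---|---|---|
| main | $0\le t\le m+5$ | row $t$ of $P_i$ |
| main | $t=m+5+u$, $\ 0<u<J$ | row $t$ of the oscillation of $x_i^u$, then $N'$ zeros |
| work | $2\le t\le m+3$ | $b_{t-2}$ |
| work | $t=m+5+u$, $\ -1\le u\le J+1$ | the tag $\theta_{i,u}$, shown at time $t$ |

Table 1: The walk follows $P_i$ while the small counter runs, and then moves to $P_{i+1}$.

By the second assertion of Proposition 5, the first $N$ columns of row $(i,m+5+u)$ agree with the oscillation of $x_i^u$ for all $-1\le u\le J+1$, including the four extreme values of $u$.

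We give each row $(i,t)$ with $1\le i\le M$ and $1\le t\le\Lambda$ one of six *types*. It is a *counting* row if $3\le t\le m+2$, and a *transition* row if $t\ge m+5$. Each of the four remaining values $t=1,2,m+3,m+4$ has a type of its own. The control columns show a tag made of the type and of $t\bmod\Pi$. In the first and last rows of the walk, they show arbitrary tags.

**Separation.** Consider two typed rows $(i,t)$ and $(i',t')$ of the same parity, the second one being later. By Lemma 2, the control columns separate them unless they have the same type and $t\equiv t'\pmod\Pi$. Three cases remain.

*They are not transition rows and $i<i'$.* Then $1\le t,t'\le m+4$. On the main columns, the two rows and their neighbors come from $P_i$ and $P_{i'}$. They are separated because $P_i\rhd_tP_{i'}$ and $P_{i'}$ is $\Pi$-periodic.

*They are not transition rows and $i=i'$.* Then both are counting rows. The work columns separate them because $(b,t-2)\rhd(b,t'-2)$.

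*They are transition rows.* Write $t=m+5+u$ and $t'=m+5+u'$. If $\theta_{i,u}\ne\theta_{i',u'}$, Lemma 2 applies to the work columns. Otherwise $u=u'$, so $i\ne i'$ and $v_i^u\ne v_{i'}^u$. Since the tags agree, $x_i^u$ and $x_{i'}^u$ must differ on one of the intervals, say $\{\alpha,\dots,\omega\}$. Their restrictions to this interval have the same first letter, the same $w$ and the same $\Sigma$. On the columns $\alpha+1,\dots,\omega$, the two rows and their neighbors come from the oscillations of these restrictions. Lemma 3(b) separates them.

**Length.** We have built a counter of length $M\Lambda\ge M\,g(n_2)/2$. Let $\kappa(n)=n-\log g(n)$ and $\varphi(n)=\log n/\log\log n$. There are constants $K$ and $n_0$ such that for all $n\ge n_0$,

$$\kappa(n)\le(n_1-\log M)+n_3+1+\kappa(n_2)\le K\varphi(n)+\kappa(n_2),$$

with $3\le n_2<n$ and $\varphi(n_2)\le\varphi(n)/2$. Since $\kappa(n)\le n_0$ for $n<n_0$, induction gives $\kappa(n)\le2K\varphi(n)+n_0$ for all $n\ge3$. As $2^{\varphi(n)}=n^{1/\log\log n}$, Lemma 1 completes the proof. □

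**Corollary 7.** *We have $\mathrm{OR}(n)=2^n/n^{o(1)}$. In particular, $\mathrm{OR}(n)>F_{n+2}$ for all large $n$. Moreover, $\mathrm{OR}(n)$ exceeds the length of every run of PI on an $n$-dimensional AUSO by a factor of at least $n^{1-o(1)}$.*

*Proof.* Combine Theorem 1 with $\mathrm{OR}(n)\le2^{n-1}+1$ (Proposition 1 in [GHDJ17]) and with the bound $(2+o(1))\frac{2^n}{n}$ on the number of steps of PI (Theorem 1 in [HGDJ14]). □

## 5 The bound holds under strong order-regularity

The lower bound of [GHDJ17] is obtained from building blocks that satisfy a stricter condition. We show that this condition is enough to restore the factor $1/n$.

**Definition 6** (Strong order-regularity [GHDJ17]). An order-regular matrix $A$ with $m$ rows is *strongly order-regular* if for all $i\ge1$ and $i+2\le j\le m$, there is also a column $k$ with
$$A_{i,k}\ne A_{i+1,k}\ne A_{j,k}=A_{j+1,k}.$$

**Theorem 2.** *A strongly order-regular matrix with $n$ columns has at most $(2+o(1))\frac{2^n}{n}$ rows.*

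*Proof.* Let $T_i$ be the set of columns in which rows $i$ and $i+1$ differ. By (1), $T_i\not\subseteq T_j$ for $i<j$, so these sets are distinct. For $j\ge i+2$, the column from Definition 6 differs from the one in (1), so $|T_i\setminus T_j|\ge2$.

Let $i<m$ and consider the sets $T_i\setminus\{k\}$ with $k\in T_i$. At most one of them is contained in $T_{i+1}$, and none is contained in a set $T_j$ with $j\ge i+2$. There are thus at least $|T_i|-1$ sets $U$ for which $i$ is the last index with $U\subseteq T_i$. Therefore

$$\sum_{i<m}\big(|T_i|-1\big)\le2^n.$$

We conclude by splitting into small and large sets as in [MS99, HGDJ14]. By Hoeffding's inequality, at most $2^n/n^2$ subsets of $\{1,\dots,n\}$ have size at most $\frac n2-\sqrt{n\ln n}$. By the last display, at most $2^n/\big(\frac n2-\sqrt{n\ln n}-1\big)$ of the sets $T_i$ are larger. □

## 6 Origins of the problem and of the tools

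Howard introduced Policy Iteration to solve Markov Decision Processes [How60]. With two actions per state, the policies are the vertices of a cube, and PI switches all improving coordinates at once. Exponential lower bounds were proved by Schurr & Szabó for AUSOs [SS05], by Friedmann for Parity Games [Fri09] and by Fearnley for Markov Decision Processes [Fea10]. Zhong & Ye recently showed that PI is not polynomial even on deterministic Markov Decision Processes [ZY26].

Order-regularity retains only the constraints between the vertices that PI visits. Hansen & Zwick computed $\mathrm{OR}(n)$ for $n\le6$ and conjectured that it equals $F_{n+2}$ [Han12]. Hollanders et al. refuted the equality by showing that $\mathrm{OR}(7)=33<F_9$, and left open whether $F_{n+2}$ is an upper bound [HGDJ14]. The closest work to ours is [GHDJ17], where matrices with $\Omega(1.4269^n)$ rows are obtained by recursively blowing up blocks found by computer. Our tags generalize the alternating columns used in that recursion.

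Several other ingredients come from information theory. The checksum $\Sigma$ and the check columns of the cells follow the codes of Varshamov & Tenengolts [VT65] and of Graham & Sloane [GS80]. In Proposition 4, blocks are chained so that the first difference gives one kind of separation and the last difference gives the other. This idea is due to Gargano, Körner & Vaccaro, who used it for Sperner capacities [GKV93]. Lemma 6 is the rearrangeability of the Beneš network [Ben65].

## 7 Summary and perspectives

We have determined $\mathrm{OR}(n)$ up to a factor $n^{o(1)}$. Table 2 compares this with the neighboring formulations.

| Object in dimension $n$ | Maximum length | Source |
|---|---|---|
| Runs of PI on AUSOs | at most $(2+o(1))\,2^n/n$ | [HGDJ14] |
| Pseudo-PI-sequences | $(2+o(1))\,2^n/n$ | [HGDJ14] |
| Strongly order-regular matrices | at most $(2+o(1))\,2^n/n$ | Theorem 2 |
| Order-regular matrices | $2^n/n^{o(1)}$ | Corollary 7 |

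Table 2: Of the two relaxations considered in [HGDJ14], pseudo-PI-sequences and order-regular matrices, the second gives the weaker bound for large $n$.

The Fibonacci-like growth of $\mathrm{OR}(n)$ is thus confined to small dimensions. Any proof of an $O(2^n/n^\varepsilon)$ bound for PI must use more than order-regularity, for instance the vertices that PI jumps over.

Two questions remain. First, we do not know whether $\mathrm{OR}(n)=o(2^n)$, nor whether the factor $n^{c/\log\log n}$ in Theorem 1 can be reduced. Second, our construction only applies for very large $n$, and it would be interesting to find the smallest $n$ with $\mathrm{OR}(n)>F_{n+2}$.

## References

[Ben65] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic.* Academic Press, 1965.

[Fea10] J. Fearnley. Exponential lower bounds for policy iteration. *Proceedings of ICALP*, pages 551–562, 2010.

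[Fri09] O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. *Proceedings of LICS*, pages 145–156, 2009.

[GHDJ17] B. Gerencsér, R. Hollanders, J.-C. Delvenne, and R. M. Jungers. A complexity analysis of Policy Iteration through combinatorial matrices arising from Unique Sink Orientations. *Journal of Discrete Algorithms*, 44, 2017. arXiv:1407.4293.

[GKV93] L. Gargano, J. Körner, and U. Vaccaro. Sperner capacities. *Graphs and Combinatorics*, 9:31–46, 1993.

[GS80] R. L. Graham and N. J. A. Sloane. Lower bounds for constant weight codes. *IEEE Transactions on Information Theory*, 26(1):37–43, 1980.

[Han12] T. D. Hansen. *Worst-case Analysis of Strategy Iteration and the Simplex Method.* PhD thesis, Aarhus University, 2012.

[HGDJ14] R. Hollanders, B. Gerencsér, J.-C. Delvenne, and R. M. Jungers. About upper bounds on the complexity of Policy Iteration. Preprint, 2014.

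[HGDJ16] R. Hollanders, B. Gerencsér, J.-C. Delvenne, and R. M. Jungers. Improved bound on the worst case complexity of Policy Iteration. *Operations Research Letters*, 44(2), 2016. arXiv:1410.7583.

[How60] R. A. Howard. *Dynamic Programming and Markov Processes.* MIT Press, 1960.

[MS99] Y. Mansour and S. Singh. On the complexity of policy iteration. *Proceedings of UAI*, pages 401–408, 1999.

[SS05] I. Schurr and T. Szabó. Jumping doesn't help in abstract cubes. *Proceedings of IPCO*, pages 225–235, 2005.

[VT65] R. R. Varshamov and G. M. Tenengolts. Codes which correct single asymmetric errors (in Russian). *Avtomatika i Telemekhanika*, 26(2):288–292, 1965.

[ZY26] H. Zhong and Y. Ye. Policy Iteration is not polynomial for deterministic Markov Decision Processes: the price of algorithmic anarchy. arXiv:2609.40147, 2026.
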